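# Context Tree Estimation Along Arbitrary Templates for Stationary Ergodic Processes and Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—A context tree can be built on any template, that is, on any ordered set of lags in \(\mathbb Z^d\). The templates whose context tree can be estimated consistently, at each fixed level, for all finite-alphabet stationary ergodic processes are determined. They are the recurrent ones: every finite part of the template, with the origin added, has a translate inside the template. For these, the smallest usable likelihood penalty is identified as a Turán extremal constant, when the candidate trees obey a slowly relaxed bound on depth and node frequency. Sublinear penalties of larger order are consistent in probability, and penalties of smaller order are not. Every exponent between 0 and 1 occurs, so the Bayesian information criterion (BIC) can fail where consistent estimation is possible. Finally, let the template be the whole punctured lattice, ordered by maximum norm. Then BIC, with no restriction on the candidate trees, is strongly consistent in every dimension. This covers two-sided contexts and random fields without positivity, mixing or finite-range assumptions.

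**Index Terms**—Bayesian information criterion (BIC), context tree, ergodic processes, minimal penalty, random fields, recurrence, Turán problem.

## I. INTRODUCTION

Throughout, \(A\) is a finite set with \(|A|\ge2\), and \(X=\{X_t,\ t\in\mathbb Z^d\}\) is an \(A\)-valued process whose law \(Q\) is stationary and ergodic under translations. The word process is used for every \(d\ge1\). Write \(\|t\|\) for the maximum norm and \(B(t,r)=\{z\in\mathbb Z^d:\|z-t\|\le r\}\). The sample is the restriction of \(X\) to \(\Lambda_n=\{1,\dots,n\}^d\).

A *template* is a nonempty, finite or infinite sequence \(W=(w_1,w_2,\dots)\) of distinct nonzero points of \(\mathbb Z^d\). Put \(P_k=\{0,w_1,\dots,w_k\}\). A string \(s=a_k\dots a_1\), of length \(l(s)=k\le|W|\), *occurs at* \(t\) if \(X_{t+w_i}=a_i\) for all \(i\le k\). The probability that it occurs at 0 is \(Q(s)\), and \(Q(a|s)\) is the conditional probability of \(X_0=a\) given this event.

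Strings form a tree whose root is the empty string, the children of \(s\) being \(bs\), \(b\in A\). A string counts as its own descendant and ancestor. All context trees are complete: an internal node has all its children.

**Definition 1.1:** A string \(s\) is *sufficient* if \(\mathrm{Prob}\{X_0=a\mid X_W\}=Q(a|s)\) for all \(a\), almost surely on the event that \(s\) occurs at 0. The *context tree* \(T_0\) of \(Q\) along \(W\) is the tree whose internal nodes are the strings that are not sufficient.

Descendants of sufficient strings are sufficient, and so are strings of probability zero. The template \((-1,-2,\dots)\) gives the usual context tree. Reorderings of the past go back to Rissanen [14]. Other templates arise in prediction several steps ahead, in seasonal models, in bidirectional modeling [21], and for random fields [4], [11].

An estimator is *strongly consistent* for \(Q\) if, for each fixed \(K\), it agrees with \(T_0\) up to level \(K\) eventually almost surely. It is *consistent in probability* if the probability of such agreement tends to 1. Either property is *universal* if it holds for every stationary ergodic \(Q\).

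For the usual template, Csiszár and Talata [3] proved universal strong consistency of BIC over trees of depth \(o(\log n)\). Garivier [7] removed the depth bound for finite memory, following the result of Csiszár and Shields [2] on Markov order. Talata and Duncan [17] removed it for all stationary ergodic processes. Finite-sample bounds are in [8], and small penalties for Markov order are studied in [18].

For other templates, stronger assumptions have been used. The neighborhood estimator of [4] concerns Markov fields with positive conditional probabilities. The context radius estimator of [11] assumes positivity, and also finite range and Dobrushin's condition for underestimation. Both search radii of order at most \((\log n)^{1/(2d)}\). For the template \((-1,\dots,-D)\), the tree is recovered in [13] under positivity and mixing.

The theorem of [17] identifies exact structure although the ergodic theorem has no rate. Many similar tasks are impossible [12], [16], [20]; an abstract criterion for fixed-level tests is given in [15]. This paper asks which property of the template makes such a theorem possible, and what determines the penalty.

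**Definition 1.2:** Let \(R_k=\{t:t+P_k\subset W\}\). The template is *recurrent* if \(R_k\ne\emptyset\) for every finite \(k\le|W|\).

The first result is that a universally consistent estimator exists exactly for recurrent templates. The second identifies the order of the minimal penalty, under a slowly relaxed restriction on the candidates, through an extremal problem on \(R_k\). The third proves universal strong consistency of unrestricted BIC when \(W\) lists all nonzero sites in order of maximum norm. There the likelihood is only a pseudo-likelihood, so the coding-distribution arguments of [2], [7], [17] are unavailable.

Section II states the results, Section III proves them, and Section IV describes their limits.

## II. CONSISTENCY RESULTS

Let \(\Lambda_{n,k}=\{t:t+P_k\subset\Lambda_n\}\). Let \(N_n(s,a)\) count the \(t\in\Lambda_{n,l(s)}\) at which \(s\) occurs and \(X_t=a\), and put \(N_n(s)=\sum_aN_n(s,a)\). For a count vector \(y\) with total \(\bar y\), let \(h(y)=\sum_ay_a\log(y_a/\bar y)\), with natural logarithms and zero terms omitted. The log-likelihood gained by splitting \(s\) is

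\[
G_n(s)=\sum_bh\big(N_n(bs,\cdot)\big)-h\Big(\sum_bN_n(bs,\cdot)\Big)\ \ge0 .
\]

**Definition 2.1:** A *penalty* is a positive sequence \(c_n\) with \(c_n\ge1\) for large \(n\). For \(D\in\{1,2,\dots,\infty\}\), a finite tree is *\(D\)-admissible* if its depth is at most \(D\) and each node has \(N_n(s)=0\) or \(N_n(s)\ge n^d/D\). The estimator \(\hat T_n\) is any minimizer of

\[
\sum_{s\text{ internal in }T}\big(c_n-G_n(s)\big)\tag{1}
\]

over \(D_n\)-admissible trees. It is *unrestricted* if \(D_n=\infty\). This case is included in "\(D_n\to\infty\)".

**Remark 2.2:** Apart from boundary terms, the gains telescope to the maximum log-likelihood of \(T\) minus that of the root. Thus (1) is penalized maximum (pseudo-)likelihood, with each split evaluated on the sites where it can be observed. A split adds \(|A|-1\) leaves, so BIC is the choice \(c_n=\frac12(|A|-1)^2\log n^d\).

**Theorem 2.3:** For any template, the following are equivalent.

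1. Some estimator is universally consistent in probability.
2. The template is recurrent.
3. For some penalty depending only on \(W\) and \(|A|\), the unrestricted \(\hat T_n\) is universally strongly consistent.

If \(W\) is not recurrent, every estimator fails to be consistent in probability for some factor of an i.i.d. process whose single-site conditional probabilities are all at least \(1/(2|A|)\).

**Remark 2.4:** The templates \((-m,-m-1,\dots)\) and \((-2,-4,\dots)\) are recurrent. The templates \((-1,-3,-5,\dots)\) and \((-1,-12,-24,\dots)\) are not, since they contain no translate of \(\{0,-1\}\). No finite template is recurrent. In particular, the mixing assumption in [13] cannot simply be dropped, whichever estimator is used.

**Definition 2.5:** The *Turán constant* \(\vartheta_n(k)\) is the maximum of \(\sum_tr(t)\) over the real, even, positive definite functions \(r\) on \(\mathbb Z^d\) such that \(r(0)=1\), and \(r(t)=0\) whenever \(t\in R_k\) or \(\|t\|\ge n\).

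Such constants are classical [10] and are related to van der Corput sets [9]. The maximum exists by compactness, and is nondecreasing in \(n\) and \(k\).

**Theorem 2.6:** Let \(W\) be recurrent and \(c_n=o(n^d)\).

(a) If \(\vartheta_n(k)=o(c_n)\) for every \(k\), there is a sequence \(D_n\to\infty\), independent of \(Q\), for which \(\hat T_n\) is universally consistent in probability. If \(\vartheta_n(k)\log^4n=O(c_n)\) for every \(k\), there is one for which it is universally strongly consistent.

(b) If \(\liminf_nc_n/\vartheta_n(k)=0\) for some \(k\), there is a stationary ergodic process for which \(\hat T_n\) is not consistent in probability, for any \(D_n\to\infty\).

**Corollary 2.7:** For each \(0<\gamma<1\), some recurrent template of negative integers has \(\vartheta_n(k)=n^{\gamma+o(1)}\) for every \(k\). For this template, \(c_n=n^{\gamma'}\) with \(\gamma<\gamma'<1\) is universally strongly consistent for suitable \(D_n\). No penalty \(O(n^{\gamma'})\) with \(\gamma'<\gamma\), including BIC, is universally consistent in probability for any \(D_n\to\infty\).

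**Theorem 2.8:** Let \(W\) enumerate \(\mathbb Z^d\setminus\{0\}\) with \(\|w_i\|\) nondecreasing. If \(c_n=o(n^d)\) and \(\liminf c_n/\log n>0\), the unrestricted \(\hat T_n\) is universally strongly consistent. In particular, this holds for BIC.

## III. CONSISTENCY PROOFS

Strings of probability zero almost surely never occur and are never internal in \(\hat T_n\), so they are ignored. The letters \(c,C\) denote positive constants that may change between occurrences.

For a distribution \(q\) on \(A\) with smallest positive value \(q_*\), and a count vector \(y\) supported within the support of \(q\), put

\[
\Phi_q(y)=\sum_ay_a\log\frac{y_a}{\bar y\,q(a)} .
\]

This is nonnegative, and subadditive by the log-sum inequality. Also

\[
\Phi_q(y)\le\bar y\log\frac1{q_*},\qquad
\Phi_q(y)\le\sum_{a:q(a)>0}\frac{(y_a-q(a)\bar y)^2}{q(a)\bar y}.\tag{2}
\]

Replacing \(h\) by \(\Phi_q\) does not change \(G_n(s)\). Hence

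\[
G_n(s)\le\sum_b\Phi_q(N_n(bs,\cdot)).\tag{3}
\]

A *piece* with *top* \(u\) is a finite set \(F\ni u\) of descendants of \(u\) that contains the parent of each member other than \(u\). Its set of *labels* is \(\mathcal L=\{u\}\cup\{bv:v\in F,\ b\in A\}\). An occurrence \(t\in\Lambda_{n,l(u)}\) of \(u\) receives the longest label \(v\) that occurs at \(t\) and satisfies \(t\in\Lambda_{n,l(v)}\). For fixed \(t\) and \(v\), the event that \(t\) has label \(v\) is either empty or the event that \(v\) occurs at \(t\).

Let \(y(v)\) count the symbols \(X_t\) at the sites labeled \(v\). For \(v\in F\), subadditivity gives

\[
G_n(v)\le\sum_b\Phi_q(N_n(bv,\cdot))+\Phi_q(y(v))-\Phi_q(N_n(v,\cdot)).
\]

Summation yields

\[
\sum_{v\in F}G_n(v)\le\sum_{v\in\mathcal L}\Phi_q(y(v)).\tag{4}
\]

Pruning preserves admissibility. Therefore, if \(s\) is internal in \(\hat T_n\), its internal descendants form a piece \(F\) with

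\[
\sum_{v\in F}G_n(v)\ge|F|c_n.\tag{5}
\]

For a sufficient \(v\) and \(a\in A\), let

\[
g_t=\mathbf 1\{v\text{ occurs at }t\}\big(\mathbf 1\{X_t=a\}-Q(a|v)\big),\qquad
S_n(v,a)=\sum_{t\in\Lambda_{n,l(v)}}g_t .
\]

Then \(E[g_0|X_W]=0\), while \(g_t\) is a function of \(X_W\) if \(t\in R_k\) and \(k\ge l(v)\). Thus

\[
Eg_0^2\le Q(v)Q(a|v),\qquad Eg_0g_t=0\quad(t\in R_k,\ k\ge l(v)).\tag{6}
\]

Call a finite set a *\(k\)-chain* if its nonzero differences lie in \(R_k\cup(-R_k)\). The results are derived from three lemmas, whose proofs close the section.

**Lemma 3.1:** Let \(D_n\to\infty\). For each fixed \(u\), eventually almost surely, \(G_n(u)>(l(u)+1)c_n\) implies that \(u\) is internal in \(\hat T_n\). If \(c_n=o(n^d)\), each internal node of \(T_0\) is internal in \(\hat T_n\) eventually almost surely.

**Lemma 3.2:** Fix \(k\), write \(\vartheta_n=\vartheta_n(k)\), and let \(B\subset\Lambda_n\).

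(a) If \(r\) is real, even, positive definite and zero on \(R_k\), then \(\sum_{t,t'\in B}r(t-t')\le r(0)|B|\vartheta_n\). If also \(r(t)=0\) for \(\|t\|\ge m\), then \(\vartheta_m\) may replace \(\vartheta_n\).

(b) If \(r\) attains \(\vartheta_n\), then \(\sum_{t,t'\in B}r(t-t')\ge c\vartheta_n|B|^2/n^d\). Moreover \(\vartheta_{2n}\le C\vartheta_n\). The constants depend only on \(d\).

(c) A \(k\)-chain \(J\) of diameter less than \(n\) gives \(\vartheta_n\le(2n)^d/|J|\).

(d) A recurrent template has arbitrarily large \(k\)-chains.

**Lemma 3.3:** Let \(W\) be as in Theorem 2.8 and let \(s\) be sufficient.

(a) Almost surely \(G_n(s)=O(\log\log n)\).

(b) There is a constant \(C\) such that, for each fixed \(k\), eventually almost surely

\[
\sum_{v\in F}G_n(v)\le C\sqrt k\log n
\]

simultaneously for all pieces with \(|F|\le k\) whose top descends from \(s\).

### Proof of Theorem 2.3

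Clearly 3) implies 1).

*2) implies 3).* Take a \(k\)-chain \(J\) of size \(m\), and put \(f_t=m^{-1}\sum_{z\in J}g_{t+z}\). By (6), \(E|f_0|\le m^{-1/2}\). Wiener's maximal ergodic inequality [19] states that

\[
\mathrm{Prob}\Big\{\sup_nn^{-d}\sum_{t\in\Lambda_n}|f_t|>\delta\Big\}\le C_dE|f_0|/\delta .
\]

The sums \(S_n(v,a)\) and \(\sum_{\Lambda_n}f_t\) differ by \(O(n^{d-1})\), with a constant depending only on \(J\) and \(P_k\). Choose \(m\) large by Lemma 3.2(d). It follows that for all \(k,\delta\) there is an \(n_0\), independent of \(Q\), such that with probability at least \(1-\delta\),

\[
|S_n(v,a)|\le\delta n^d
\]

for all \(n\ge n_0\), all \(a\), and all sufficient \(v\) of length at most \(k\).

Now \(G_n(u)/n^d\) is a fixed continuous function of the array \((N_n(bu,a)/n^d)\in[0,1]^{A\times A}\). It vanishes on product arrays, such as \((N_n(bu)Q(a|u)/n^d)\). By uniform continuity there are \(n_1<n_2<\cdots\), independent of \(Q\), such that with probability at least \(1-2^{-j}\),

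\[
G_n(u)<n^d/j\quad\text{for all }n\ge n_j\text{ and all sufficient }u\text{ with }l(u)<j\log|A|.\tag{7}
\]

Set \(c_n=n^d/j\) for \(n_j\le n<n_{j+1}\). By (2) and (4) with uniform \(q\), any tree has total gain at most \(n^d\log|A|\). By (5), \(\hat T_n\) has at most \(j\log|A|\) internal nodes, so each has length less than \(j\log|A|\). On the event (7), inequality (5) shows that none is sufficient. The Borel–Cantelli lemma and Lemma 3.1 give 3).

*1) implies 2).* Suppose \(R_k=\emptyset\). Put \(P=P_k\) and \(U=W\cup\{0\}\). Since \(R_0=W\), necessarily \(|P|\ge2\). Every translate of \(P\) inside \(U\) contains 0, so \(H=\{t:t+P\subset U\}\) satisfies \(0\in H\subset-P\).

Let \(L\) be the diameter of \(P\). Attach i.i.d. uniform variables to the sites, and mark \(t\) if its variable is the largest in \(B(t,L)\). The marked blocks \(t+P\) are disjoint, and at most one point of \(H\) is marked.

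Fix a nonzero \(\chi:A\to[-1,1]\) with sum zero. Let \(\beta\) be a stationary field with \(|\beta_t|\le1/2\), independent of the marks. Given both, fill the marked blocks independently, using on \(t+P\) the density

\[
1+\beta_t\prod_{z\in P}\chi(x_{t+z})
\]

relative to the uniform law. Fill the other sites independently and uniformly. All single-site conditional probabilities are at least \(1/(2|A|)\). If \(\beta\) is a factor of an i.i.d. process, so is \(X\), which is then ergodic.

Every proper part of a block is uniformly distributed. Hence \(X_U\) has density

\[
1+(2L+1)^{-d}E\beta_0\sum_{t\in H}\prod_{z\in P}\chi(x_{t+z}).
\]

The products are nonzero and orthogonal. Each involves both 0 and a site of \(W\), so \(X_0\) and \(X_W\) are each uniform. Thus \(T_0\) is the root alone if and only if \(E\beta_0=0\).

Suppose an estimator is consistent in probability for all these factors. It is defeated by successive perturbations, in the spirit of [12], [16]. Construct numbers \(\delta_j>0\), with \(\delta_1=1/4\), and independent symmetric sign fields \(Y^{(j)}\) as follows.

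- Let \(Q_j\) correspond to \(\beta=\sum_{i<j}\delta_iY^{(i)}+\delta_j\). Choose \(n_j>n_{j-1}\) at which the estimator splits the root with \(Q_j\)-probability at least \(0.9\).
- Let \(Y^{(j)}_t\) be the sign of the sum of new i.i.d. standard Gaussians over \(B(t,m_j)\). Choose \(m_j\) so large that \(Y^{(j)}\equiv1\) on \(B_j=\Lambda_{n_j}-P\) with probability at least \(0.4\).
- Choose \(\delta_{j+1}\le\delta_j/2\) with \(2\delta_{j+1}|B_j|\le0.1\).

Let \(Q\) correspond to \(\beta=\sum_j\delta_jY^{(j)}\), which has mean zero. Given \(Y^{(j)}\equiv1\) on \(B_j\), the law of the sample on \(\Lambda_{n_j}\) is within \(0.1\) in total variation of its law under \(Q_j\). So at every \(n_j\) the estimator wrongly splits the root with \(Q\)-probability at least \(0.32\). This contradiction also proves the last assertion. ∎

### Proof of Theorem 2.6

(a) By Lemma 3.1, only overestimation has to be excluded. If a sufficient string is internal in the \(D\)-admissible estimator, then (2), (3) and (5) give

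\[
c_n\le\frac D{n^d}\sum_{v,a}\frac{S_n(v,a)^2}{Q(a|v)},
\]

summed over sufficient \(v\) with \(1\le l(v)\le D\) and over \(a\) with \(Q(a|v)>0\). By (6) and Lemma 3.2(a),

\[
ES_n(v,a)^2\le Q(v)Q(a|v)\,n^d\vartheta_n(D).
\]

Markov's inequality bounds the probability of overestimation by \(|A|D^2\vartheta_n(D)/c_n\). This tends to zero if \(D_n\to\infty\) slowly enough.

For strong consistency, keep \(D\) constant on \(N/2<n\le N=2^j\). Each \(S_n\) is a sum of increments over dyadic intervals of indices, at most one from each of \(j+1\) scales. The increments of one scale involve disjoint sets of sites. Cauchy–Schwarz and Lemma 3.2(a) give the Rademacher–Menshov bound

\[
E\max_{n\le N}S_n(v,a)^2\le(j+1)^2Q(v)Q(a|v)N^d\vartheta_N(D).
\]

Since \(\vartheta_N(D)\le C\vartheta_n(D)\) in this range, overestimation occurs somewhere in the range with probability at most \(C_Dj^{-2}\), where \(C_D\) is independent of \(Q\). Let \(D\) grow so slowly that eventually \(C_D\le\sqrt j\), and apply the Borel–Cantelli lemma.

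(b) The construction hides a strongly correlated sign field in parity checks.

*The sign field.* Write \(\vartheta_n=\vartheta_n(k)\). Choose \(1=n_0<n_1<\cdots\) with

\[
2^{-j}\vartheta_{n_j}\ge\vartheta_{n_{j-1}}+jc_{n_j}.
\]

Let \(r_j\) attain \(\vartheta_{n_j}\), and let \(Z\) be the centered Gaussian field with covariance \(r=\sum_{j\ge1}2^{-j}r_j\). It is mixing, because \(r(t)\to0\). Put \(\theta_t=\operatorname{sign}Z_t\). Then \(\theta_0\) is independent of \((\theta_t)_{t\in R_k}\).

Let \(n=n_j\) and \(\sigma^2=2^{-j}\vartheta_nn^d\), and let \(B\subset\Lambda_n\) have at least \(cn^d\) points. Put \(Y=\sum_B\theta_t\) and \(Y'=\sum_BZ_t\). Lemma 3.2(a), applied to each \(r_ir^{m-1}\), gives

\[
\sum_{t,t'\in B}r(t-t')^m\le n^d(\vartheta_{n_{j-1}}+2^{1-j}\vartheta_n)\le3\sigma^2\qquad(m\ge1).
\]

The covariance \((2/\pi)\arcsin r\) of \(\theta\) is a convex combination of these powers. Hence \(EY^2\) and \(EY'^2\) are at most \(3\sigma^2\). By Lemma 3.2(b), \(EYY'=\sqrt{2/\pi}\,EY'^2\ge c\sigma^2\). As \(Y'\) is Gaussian, Hölder's inequality gives

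\[
EYY'\le C\sigma^2\big(\varepsilon+\mathrm{Prob}\{|Y|>\varepsilon\sigma\}^{1/4}\big).
\]

So for some \(\varepsilon>0\) independent of \(j\),

\[
\mathrm{Prob}\{|Y|>\varepsilon\sigma\}\ge\varepsilon.\tag{8}
\]

*A marker.* Identify two symbols with \(\pm1\). Put \(M=\{w_{k+1},\dots,w_{k+m}\}\), \(w^*=w_{k+m+1}\) and \(P=P_k\cup\{w^*\}\). For large \(m\) there is a function \(\psi:\mathbb Z^d\to\{\pm1\}\), equal to 1 off \(M\), such that

\[
\text{for every }\tau\ne0,\text{ some }z\in M\text{ has }\tau+z\notin P\text{ and }\psi(\tau+z)\ne\psi(z).\tag{9}
\]

Indeed, choose the signs on \(M\) at random. Revealing them in decreasing order of \(z\cdot\tau\) shows that a given \(\tau\) fails with probability at most \(2^{k+2-m}\). At most \(m(m+k+2)\) translates \(\tau+M\) meet \(M\cup P\), and all other \(\tau\) fail only if \(\psi\equiv1\). The total failure probability is less than 1 for large \(m\).

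*The process.* Take \(L>4\max_{z\in M\cup P}\|z\|\), and an independent uniformly chosen coset \(\Gamma\) of \(L\mathbb Z^d\). For each \(t\in\Gamma\), copy \(\psi|_M\) onto \(t+M\), put independent fair signs on \(t+(P\setminus\{0\})\), and set

\[
X_t=\theta_t\prod_{z\in P\setminus\{0\}}X_{t+z}.
\]

Put 1 elsewhere. The process is stationary and ergodic, being a factor of the product of a mixing system and an ergodic one. A translate of \(M\) meets at most one set \(t+(M\cup P)\), \(t\in\Gamma\). So by (9) the marker occurs exactly at the points of \(\Gamma\).

Let \(s\) prescribe 1 at \(w_1,\dots,w_k\) and \(\psi\) on \(M\). Condition on \(0\in\Gamma\). A block \(t+P\) not contained in \(W\) shows only independent fair signs in \(W\), whatever \(\theta\) is. A block contained in \(W\) has \(t\in R_k\). Thus the law of \(X_W\) given \(\theta\) depends only on \((\theta_t)_{t\in R_k}\), and \(\theta_0\) is independent of \(X_W\). So \(X_0\) is a fair sign given \(X_W\), and \(s\) is sufficient.

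*The false split.* Condition on \(\Gamma\) and take \(B=\Gamma\cap\Lambda_{n,k+m+1}\). Let \(\eta_t\) indicate that \(s\) occurs at \(t\), and let \(\zeta_t=X_{t+w^*}\). Then \(G_n(s)\) is \(N=\sum_B\eta_t\) times the empirical mutual information of the pairs \((\theta_t\zeta_t,\zeta_t)\) with \(\eta_t=1\). Their empirical covariance \(\hat c\) satisfies

\[
|N\hat c-2^{-k}Y|\le\Big|\sum_B(\eta_t-2^{-k})\theta_t\Big|+\Big|\sum_B\eta_t\zeta_t\Big|.
\]

Both sums have second moment at most \(n^d=o(\sigma^2)\). Pinsker's inequality gives \(G_n(s)\ge(N\hat c)^2/(2n^d)\). By (8), with probability at least \(\varepsilon-o(1)\),

\[
G_n(s)\ge c\sigma^2/n^d\ge c\,j\,c_n .
\]

By Lemma 3.1, the sufficient string \(s\) is internal in \(\hat T_{n_j}\) with probability at least \(\varepsilon-o(1)\). ∎

### Proof of Corollary 2.7

Let \(a_j=\lceil2^{\gamma j}\rceil\), \(b_j=\lceil2^{(1-\gamma)j}\rceil\), \(M_1=1\) and \(M_{j+1}=2a_jb_jM_j\). A finite expansion \(\sum e_jM_j\) with integer digits \(|e_j|<a_jb_j\) is unique, and has the sign of its leading digit. Let \(W\) list, in decreasing order, the negative integers having an expansion with all \(|e_j|<b_j\).

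Suppose \(P_k\) uses only positions below \(j_0\). Then \(R_k\) contains every element of \(W\) that uses only positions \(j\ge j_0\), so \(W\) is recurrent.

Let \(M_m\le n<M_{m+1}\). The sums \(\sum_{j_0\le j<m}e_jM_j\) with \(0\le e_j<b_j\) form a \(k\)-chain. The sums \(\sum_{j<m}e_jb_jM_j\) with \(0\le e_j<a_j\) form a set \(B\) whose differences avoid \(W\supset R_k\). Both sets have diameter less than \(n\). The competitor \(|B\cap(B+t)|/|B|\) in Definition 2.5, and Lemma 3.2(c), give

\[
\prod_{j<m}a_j\le\vartheta_n(k)\le2n\Big/\prod_{j_0\le j<m}b_j .
\]

Since \(\log_2n=m^2/2+O(m)\), both bounds are \(n^{\gamma+o(1)}\). Apply Theorem 2.6. ∎

### Proof of Theorem 2.8

By Lemma 3.1, it is enough to show that a fixed sufficient \(s\) is eventually not internal. Let \(c_n\ge\varepsilon\log n\) for large \(n\). With \(C\) from Lemma 3.3(b), fix \(k\) such that \(2C\sqrt{|A|/k}<\varepsilon\).

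There are finitely many pieces with top \(s\) and at most \(k\) nodes. By Lemma 3.3(a), eventually none satisfies (5).

Consider a piece with \(m>k\) nodes. Repeatedly choose a deepest node with at least \(k\) remaining descendants, and remove these descendants. This cuts the piece into at most \(2m/k\) pieces of at most \(|A|k\) nodes each. By Lemma 3.3(b), its gain is at most

\[
\frac{2m}k\,C\sqrt{|A|k}\,\log n<mc_n ,
\]

simultaneously for all such pieces, eventually almost surely. So (5) fails for every piece with top \(s\). ∎

### Proof of Lemma 3.1

By the ergodic theorem, the tree whose internal nodes are the ancestors of \(u\) is eventually admissible. So is its union with any admissible tree. If \(u\) is not internal in the latter, taking the union changes (1) by at most \((l(u)+1)c_n-G_n(u)\). This proves the first claim.

If \(s\) is not sufficient, it has a descendant \(u\) of positive probability given which \(X_0\) and \(X_{w_{l(u)+1}}\) are dependent. Otherwise \(Q(\cdot|v)=Q(\cdot|s)\) for all descendants \(v\), and martingale convergence would make \(s\) sufficient. By the ergodic theorem \(G_n(u)/n^d\) has a positive limit. So \(u\), and hence \(s\), is eventually internal. ∎

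### Proof of Lemma 3.2

(a) Unless \(r(0)|B|=0\), the function \(r(t)|B\cap(B+t)|/(r(0)|B|)\) competes in Definition 2.5.

(b) Let \(f(\omega)=\sum_tr(t)\cos(\omega\cdot t)\ge0\). Each \(r(t)\cos(\omega\cdot t)\) is a competitor, so \(f\le f(0)=\vartheta_n\). Bernstein's inequality for trigonometric polynomials gives \(|\partial_if|\le n\max|f|\). On \(\|\omega\|\le1/(2dn)\), therefore, \(f\ge\vartheta_n/2\) and \(|\sum_Be^{i\omega\cdot t}|\ge|B|/2\). The first claim follows from

\[
\sum_{t,t'\in B}r(t-t')=(2\pi)^{-d}\int_{[-\pi,\pi]^d}f(\omega)\Big|\sum_{t\in B}e^{i\omega\cdot t}\Big|^2d\omega.\tag{10}
\]

Apply it to a maximizer for \(\vartheta_{2n}\) with \(B=\Lambda_n\), and use (a), to obtain the second.

(c) Use (10) with \(J\) in place of \(B\). The left side is \(|J|\). The integrand has degree less than \(2n\) in each variable, so its mean equals its average over the grid of mesh \(\pi/n\). The term \(\omega=0\) gives \(|J|\ge(2n)^{-d}\vartheta_n|J|^2\).

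(d) This is the usual iteration of recurrence [6]. Suppose \(t_j-t_i\in R_k\) for \(1\le i<j\le m\). The set \(\bigcup_{i\le m}(t_m-t_i+P_k)\) is a finite subset of \(W\cup\{0\}\), so some \(\tau\) translates it into \(W\). Then \(t_{m+1}=t_m+\tau\) extends the sequence. The points are distinct because \(0\notin R_k\). ∎

### Proof of Lemma 3.3

Let \(q=Q(\cdot|s)\). If \(q\) is a point mass, all gains at descendants of \(s\) vanish. So assume \(\rho=\max_aq(a)<1\). The constants \(C,\gamma_0,\gamma_1\) below do not depend on \(n\), \(k\) or the piece.

*Step 1: Conditioning.* This is Besag's coding device [1], also used in [4]. Let \(\kappa=\max_{z\in P_{l(s)}}\|z\|\) and \(L=\kappa+1\), and fix a coset \(\Gamma\) of \(L\mathbb Z^d\). Call \(t\) *active* if \(t\in\Gamma\) and \(s\) occurs at \(t\). The active set is determined by the symbols off \(\Gamma\).

Let \(\mathcal F\) be generated by the active set and the symbols at all inactive sites. At an active site the symbol has law \(q\) given all other symbols, since \(W\) contains every nonzero lag. So, given \(\mathcal F\), the active symbols are i.i.d. with law \(q\).

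The windows \(\Lambda_{n,l(s)}\) increase with \(n\). The law of the iterated logarithm, (2), and subadditivity over the \(L^d\) cosets therefore give \(\Phi_q(N_n(s,\cdot))=O(\log\log n)\). Applied to the children of \(s\), this proves (a) by (3).

For (b), define the *radius* of a string \(u\) as the largest integer \(\ell\) with \(B(0,\ell)\subset P_{l(u)}\). Fix \(k\). Part (a) handles the finitely many pieces whose top has bounded radius. So assume that the top \(u\) has radius \(\ell\ge10(\kappa+k+2)\). All labels then involve only sites of \(B(0,2\ell)\). If \(d\ge2\), they involve only sites of \(B(0,\ell+2)\), since a shell of that radius has more than \(k\) sites.

By subadditivity, it suffices to bound the right side of (4) with only the active sites of one coset counted. From now on, all probabilities are conditional on \(\mathcal F\).

*Step 2: Overlapping occurrences.* Let \(t_0\) be active. Condition further on any values in \(B(t_0,\ell+2)\) for which \(u\) occurs at \(t_0\). Let \(O\) be the set of active occurrences of \(u\) within distance \(\ell/10\) of \(t_0\). The claim is that, for a constant \(\gamma_0>0\),

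\[
Ee^{4\gamma_0|O|}\le2.\tag{11}
\]

Translate so that \(t_0=0\). Call an active \(t\in B(0,\ell/10)\) a *candidate* if \(u\) can occur there given \(\mathcal F\). Then \(X_{t+z}=X_z\) for \(z\in B(0,\ell)\setminus\Gamma\). Hence

\[
z\text{ is active}\iff z+t\text{ is active}\qquad(\|z\|\le\ell-\kappa).\tag{12}
\]

Let \(f(t)\) count the active sites of \(B(t,\ell)\setminus B(0,\ell+2)\). An occurrence at \(t\) prescribes their symbols, so \(\mathrm{Prob}\{t\in O\}\le\rho^{f(t)}\). It is enough to prove

\[
\#\{\text{candidates }t:f(t)\le m\}\le C(m+1),\qquad m\ge0.\tag{13}
\]

Indeed, (13) gives \(\mathrm{Prob}\{|O|>C(m+1)\}\le\sum_{j>m}C(j+1)\rho^j\), and (11) follows.

By reflection, it suffices to count candidates with nonnegative coordinates. Let \(J\) be a set of such candidates with \(f\le m\), on which at most \(j\) coordinates vary. It is shown by induction on \(j\) that \(|J|\le C_j(m+1)\). This is trivial if \(|J|\le1\), in particular for \(j=0\).

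Choose \(t,t'\in J\) maximizing \(\|t-t'\|\), and put \(\alpha=t-t'\), so that \(\|\alpha\|\le\ell/10\). If \(z\) and \(z+\alpha\) lie in \(B(0,\ell-\kappa)\), both or neither are active, by (12) and the identity \(z+t=(z+\alpha)+t'\).

For \(y\in J\), both \(y\) and \(-y\) are active by (12). Let \(z=y+i\alpha\) be the last point of \(y,y+\alpha,\dots\) in \(B(0,\ell-\kappa)\). Then \(z\) and \(-z\) are active, and \(|z_\nu+\alpha_\nu|>\ell-\kappa\) for some coordinate \(\nu\). Since \((i+1)|\alpha_\nu|\ge0.8\ell\) and \((i+1)\|\alpha\|\le1.2\ell\), it follows that \(|\alpha_\nu|\ge\|\alpha\|/2\). There are two cases.

- If \(|z_\nu+\alpha_\nu|\le\ell+2\), then \(y_\nu\) lies in one of \(2(\kappa+2)\) residue classes modulo \(|\alpha_\nu|\). It ranges over an interval of length \(\|\alpha\|\), so it has at most \(6(\kappa+2)\) possible values. Coordinate \(\nu\) varies on \(J\). By induction, there are at most \(6d(\kappa+2)C_{j-1}(m+1)\) such \(y\).
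- Otherwise, since \(\max(t_\nu,t'_\nu)\ge|\alpha_\nu|\), one of the active points \(\pm z+t\), \(\pm z+t'\) lies outside \(B(0,\ell+2)\). It is counted by \(f(t)\) or \(f(t')\), so there are at most \(4m\) such \(z\). Each comes from at most two \(y\), because \(J\) has diameter \(\|\alpha\|\).

This proves (13).

*Step 3: Concentration for a group of labels.* Partition \(\mathbb Z^d\) into cubic blocks of side \(\lfloor\ell/10\rfloor\). The blocks fall into \(m_0=82^d\) classes, within which they are more than \(4\ell\) apart. Within one class, the labels and symbols of different blocks are independent.

Let \(\mathcal L'\subset\mathcal L\), and assign each of its labels a real *priority*. The *rank* of an active site with label in \(\mathcal L'\) is the number of active sites in its block, itself included, whose labels are in \(\mathcal L'\) and have at least the same priority. Suppose that, for some \(\gamma>0\),

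\[
E\big[e^{4\gamma\,\mathrm{rank}(t)}\mid t\text{ has label }v,\ X_t=a\big]\le2\tag{14}
\]

for all \(t\), \(a\) and \(v\in\mathcal L'\) for which the condition has positive probability. The claim is that, for \(x\ge1\),

\[
\mathrm{Prob}\Big\{\sum_{v\in\mathcal L'}\Phi_q(y(v))>Cx/\gamma\Big\}\le(C\log n)^{|A||\mathcal L|}e^{-x}.\tag{15}
\]

Index the pairs \((v,a)\) by \(j\), and let \(y_j\) be their counts and \(\mu_j=Ey_j\). Choose weights \(\lambda_j\in[-\gamma,\gamma]\). In one block, list the sites with labels in \(\mathcal L'\) by decreasing priority. Let \(b_1,b_2,\dots\) be their weights and \(Y=\sum b_i\). Adding the weights one at a time, and using \(|e^y-1|\le|y|e^{|y|}\), gives

\[
\begin{aligned}
e^Y-1-Y&\le\sum_{i'\le i}|b_ib_{i'}|e^{\gamma i}\\
&\le\frac12\sum_{i'\le i}\big(b_i^2e^{3\gamma i}+b_{i'}^2e^{-\gamma i}\big)
\le\frac1\gamma\sum_ib_i^2e^{4\gamma i}.
\end{aligned}
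\]

The \(i\)th site has rank at least \(i\). So (14) yields \(\log Ee^{Y-EY}\le(2/\gamma)E\sum b_i^2\). Independence within classes and Hölder's inequality between them give

\[
\log E\exp\Big(\frac1{m_0}\sum_j\lambda_j(y_j-\mu_j)\Big)\le\frac2{\gamma m_0}\sum_j\lambda_j^2\mu_j .
\]

Take \(\lambda_j=\gamma\xi_j/4\) with \(|\xi_j|\le1\). Markov's inequality gives

\[
\mathrm{Prob}\Big\{\sum_j\big[\xi_j(y_j-\mu_j)-\xi_j^2\mu_j/2\big]>4m_0x/\gamma\Big\}\le e^{-x}.\tag{16}
\]

Apply (16) to all vectors whose entries are 0 or signed powers of two of modulus between \(n^{-d}/2\) and 1. One of them is obtained by rounding each \((y_j-\mu_j)/(y_j+\mu_j)\) toward zero, using 0 if the modulus is below \(n^{-d}\). Terms with \(y_j+\mu_j=0\) are omitted. For this vector, each bracket with \(\xi_j\ne0\) is at least a quarter of

\[
\Delta_j=(y_j-\mu_j)^2/(y_j+\mu_j),
\]

and the remaining \(\Delta_j\) total at most 2. Thus \(\sum_j\Delta_j\le16m_0x/\gamma+2\), except with the probability in (15).

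It remains to compare \(\Phi_q\) with \(\Delta\). The label of \(t\) does not depend on \(X_t\), so \(y=y(v)\) has mean \(\mu q\) for some \(\mu\ge0\). Put \(\Delta(v)=\sum_a\Delta_{(v,a)}\). Cauchy–Schwarz gives

\[
\Big(\sum_a|y_a-\mu q(a)|\Big)^2\le\Delta(v)(\bar y+\mu).
\]

If \(\bar y\ge\mu/2\), use \(\sum_a|y_a-\bar yq(a)|\le2\sum_a|y_a-\mu q(a)|\) and the second bound in (2) to get \(\Phi_q(y)\le12\Delta(v)/q_*\). If \(\bar y<\mu/2\), then \(\Delta(v)\ge\bar y/3\), and the first bound in (2) gives the same conclusion. This proves (15).

*Step 4: Choosing the groups.* If \(d\ge2\), take the single group \(\mathcal L\) with constant priority. Labels are determined within distance \(\ell+2\), so (11) gives (14) with \(\gamma=\gamma_0\). Note also that (11) implies \(e^{4\gamma_0}\le2\), so (14) holds with \(\gamma_0\) whenever all ranks equal 1.

Let \(d=1\). View a string \(v\) as a word on the interval \(P_{l(v)}\), and put blanks at the positions in \(L\mathbb Z\). Call the result its *skeleton*. The distance between two active occurrences of \(u\) in one block is a period of the skeleton of \(u\), is a multiple of \(L\), and is at most \(\ell/10\). If there is no such period, all ranks equal 1, and one group suffices.

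Otherwise let \(p\) be the least such period. By the Fine–Wilf theorem [5], a word of length at least \(p+p'\) with periods \(p,p'\) has period \(\gcd(p,p')\). So all these distances are multiples of \(p\). Call a label *regular* if its skeleton has period \(p\), and put \(w=\lceil\sqrt k\rceil\).

Let \(u'\) be an irregular label with regular parent. Its skeleton breaks the period only at one endpoint. It cannot occur at two active sites of one block, because the break in one occurrence would lie inside the periodic part of the other. If some label descending from \(u'\) is more than \(w\) levels below it, make all labels descending from \(u'\) one group. There are at most \(k/w\le\sqrt k\) such groups, and in each all ranks equal 1.

The remaining labels form one more group. Give such a label \(v\) the priority \(l(v^\circ)\), where \(v^\circ\) is its longest regular ancestor in \(\mathcal L\). Let \(\ell^\circ\) be the radius of \(v^\circ\). Since \(l(v)\le l(v^\circ)+w+1\), the condition in (14) involves only \(B(t,\ell^\circ+w+2)\).

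Any site counted in the rank of \(t\) has the form \(t'=t\pm jp\), and one of at most \(|\mathcal L|\) regular strings of length \(l(v^\circ)\) occurs there. If this is possible, all points of \(t'+p\mathbb Z\) within distance \(\ell^\circ-\kappa\) of \(t'\) are active. At least \(j-\kappa-w-3\) of them lie outside the conditioned interval. So \(t'\) is counted with conditional probability at most \(|\mathcal L|\rho^{j-\kappa-w-3}\). Since \(|\mathcal L|\le|A|k+1\), the rank exceeds \(2j+1\) with conditional probability at most \(Ck\rho^{j-w}\). Hence (14) holds with \(\gamma=\gamma_1/\sqrt k\).

In every dimension, therefore, \(\mathcal L\) splits into groups satisfying (14) whose values \(1/\gamma\) total at most \(C\sqrt k\).

*Step 5: All tops simultaneously.* Put \(x=(2d+3)\log n\). Let \(N(u)\) count the active occurrences of \(u\) in \(\Lambda_{n,l(u)}\), and let \(\mu(u)=EN(u)\). Only lengths below \(n^d\) contribute, so \(\sum_u\mu(u)\le n^{2d}\).

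At most \(n^{2d}\) tops have \(\mu(u)\ge1\), and each has a bounded number of pieces of size at most \(k\). By (15) and Step 4, the required bound holds for all of them, except with probability \(O(n^{-2})\).

Suppose \(\mu(u)<1\). By (11), the contribution \(N'\) of one block to \(N(u)\) satisfies

\[
E(e^{\gamma_0N'}-1)\le E\big(N'e^{\gamma_0N'}\big)\le2EN' .
\]

The contribution \(N''\) of one class therefore satisfies \(E(e^{\gamma_0N''}-1)\le e^{2\mu(u)}-1\le7\mu(u)\). Hence

\[
\mathrm{Prob}\{N(u)>m_0x/\gamma_0\}\le7m_0\mu(u)/(e^x-1).
\]

These probabilities total \(O(n^{-3})\). Outside the corresponding events, (2) bounds the right side of (4) by \(N(u)\log(1/q_*)\le C\log n\), for every piece with such a top.

All the estimates are uniform in the conditioning on \(\mathcal F\). Summing over the cosets and applying the Borel–Cantelli lemma proves (b). ∎

## IV. DISCUSSION

Theorem 2.3 locates the reason why the theorem of Talata and Duncan needs only ergodicity: the past contains translates of each of its finite parts together with the present. Any template with this property admits a universal estimator, and no other template does. Theorem 2.6 shows that the size of the penalty is a separate matter, governed by how these translates are distributed. Theorem 2.8 shows that unrestricted BIC needs neither a time order nor a true likelihood.

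The results have the following limits. Theorem 2.6 concerns the criterion (1) rather than all estimators, and its positive part restricts the candidate trees. It does not decide penalties of exactly the order \(\vartheta_n(k)\), and the factor \(\log^4n\) is not claimed to be necessary. The unrestricted penalty in Theorem 2.3 may be much larger than the Turán constants. The proof of Theorem 2.8 uses the ordering by maximum norm and does not cover arbitrary enumerations of the lattice. Finally, all statements concern fixed recovery levels. Rates for growing levels, as obtained in [17] under mixing, are not addressed.
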